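# FILLING THE JUMPS OF A SWEEPING PROCESS WITH PROX-REGULAR SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a sweeping process in a Hilbert space, driven by $r$-prox-regular sets which move right continuously and with bounded variation for the Hausdorff distance. We ask whether its jumps can be regarded as fast continuous motions of uniformly prox-regular sets, and how much variation this adds. If all the jumps are smaller than $r$, the process is a time change of a Lipschitz one, and the bound $r$ is optimal. For such jumps, no variation has to be added in dimension at most two, or under a uniform interior cone condition. From dimension three on, there are arbitrarily close $r$-prox-regular arcs with no uniformly prox-regular Hausdorff midpoint. In these dimensions, among moving sets with jumps at most $r/2$, the worst relative increase of variation needed to keep the sets $\rho$-prox-regular, for $\rho\le r/10$, is of exact order $(\rho/r)^2$.

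**Mathematics Subject Classification.** 49J52, 49J53, 34A60.

*Keywords and phrases.* Sweeping process, prox-regular set, bounded variation, Hausdorff geodesic, Lavrentiev gap.

## 1. Introduction

This paper concerns the relation between discontinuous and continuous sweeping processes with nonconvex constraints. In Moreau's model [12], a point is kept in a moving subset $C(t)$ of a Hilbert space $\mathcal H$ by a normal reaction. With an external force $f$, the problem on $I=[T_0,T]$ reads
$$
-\mathrm du\in N(C(t);u(t))+f(t,u(t)),\qquad u(T_0)=u_0\in C(T_0). \tag{1.1}
$$
To allow jumps, one only requires the Hausdorff distance to satisfy
$$
\operatorname{haus}(C(s),C(t))\le\mu(]s,t])\qquad\text{for all } s\le t \text{ in } I, \tag{1.2}
$$
where $\mu$ is a positive Radon measure. Moreau treated convex sets with $f=0$. Edmond and Thibault [8] treated $r$-prox-regular sets under a compactness condition on the perturbation. For Lipschitz perturbations, Adly, Nacry and Thibault [1] proved that, if the atoms of $\mu$ are smaller than $r/2$, there is exactly one solution with jumps smaller than $r/2$. It obeys the projection rule
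$$
u(t)=P_{C(t)}(u(t^-)). \tag{1.3}
$$

In mechanical terms, a jump of the constraint from $A=C(t^-)$ to $B=C(t)$ stands for a motion too fast to be observed. One may therefore ask whether the jumps admitted in [1] really hide such motions.

*Is there a continuous motion of uniformly prox-regular sets from $A$ to $B$ which sweeps every $a\in A$ to $P_B(a)$? Can its length be $\operatorname{haus}(A,B)$, the amount charged for the jump in (1.2)?*

For convex sets both answers are positive. Recupero [14] reduced the discontinuous convex process to the Lipschitz one by means of the sets
$$
\{x: d_A(x)\le s,\ d_B(x)\le L-s\},\qquad 0\le s\le L, \tag{1.4}
$$
with $L=\operatorname{haus}(A,B)$. These sets are also used in shape interpolation [10]. The choice of the path matters: even for two translates of a convex set, the straight translation need not produce (1.3) (see [16], Sect. 1).

Prox-regularity, however, is not preserved by intersection. The closest nonconvex result we know is Recupero's [15], which solves the unperturbed process for prox-regular sets of bounded retraction with jumps smaller than $r$. There a jump is filled by passing at once from $A$ to an enlargement of $B$, which then shrinks. This path is Lipschitz for the one-sided excess, but in general it still jumps for the Hausdorff distance. So it does not answer either question.

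Let $A,B$ be $r$-prox-regular and $0<\delta=\operatorname{haus}(A,B)<r$. We show that the first answer is always positive, while the second depends on the dimension.

- In every Hilbert space, the jump can be filled with any length $L\in\,]\delta,r[$, with an explicit constant of prox-regularity. For $\delta=r$ there may be no continuous uniformly prox-regular path at all.
- If $\dim\mathcal H\le2$, the length $\delta$ is achieved with $(r-\delta)$-prox-regular sets.
- If $\dim\mathcal H\ge3$, there are two arcs $A,B$ for which every continuous path of $\rho$-prox-regular sets, $\rho\le r$, has length at least $\sqrt{\delta^2+c^2\rho^2}$, where $c>0$ depends only on $\delta/r$. This holds whatever map the path induces from $A$ to $B$.

Thus a gap of Lavrentiev type separates discontinuous from continuous prox-regular motions, exactly from dimension three on. For jumps at most $r/2$ and $\rho\le r/10$, its worst relative size is $(\rho/r)^2$ up to absolute constants.

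Sections 2 and 3 collect the tools, and Section 4 defines fillings. The three statements above are proved in Sections 5–7. Section 8 transfers them to (1.1), where infinitely many jumps may occur. Section 9 shows that the gap disappears under an interior cone condition, and applies this to inequality constraints.

## 2. Notation and preliminaries

Throughout, $\mathcal H$ is a real Hilbert space with closed unit ball $\mathbb B$, $r$ is a positive real, and $\lambda$ is the Lebesgue measure.

### 2.1. Hausdorff distance

For nonempty closed sets $S,S'$, we write $d_S$ for the distance function and put
$$
S^\alpha:=\{x: d_S(x)\le\alpha\},\qquad \operatorname{haus}(S,S'):=\sup_{x\in\mathcal H}|d_S(x)-d_{S'}(x)|.
$$
The nonempty closed sets form a complete space for this extended distance. Continuity, Lipschitz continuity and the variation $\operatorname{var}C$ of a moving set always refer to it.

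### 2.2. Prox-regular sets

For $x\in S$, the proximal normal cone $N(S;x)$ consists of the vectors $\zeta$ such that $x$ is a nearest point of $x+t\zeta$ in $S$ for some $t>0$. A nonempty closed set $S$ is *$r$-prox-regular* if
$$
\langle\zeta,y-x\rangle\le\frac{\|\zeta\|}{2r}\|y-x\|^2\qquad\text{for all }x,y\in S,\ \zeta\in N(S;x). \tag{2.1}
$$
Equivalently, $d_S(x+r\zeta)=r$ for all $x\in S$ and all unit $\zeta\in N(S;x)$. For the following facts, see [5, 9, 13].

**Proposition 2.1.**

(a) *If $S$ is $r$-prox-regular, the nearest point mapping $P_S$ is well defined and continuous on $\{d_S<r\}$. On $\{0<d_S<r\}$, the function $d_S$ is $C^1$, with gradient*
$$n_S(x):=\frac{x-P_S(x)}{d_S(x)}.$$
*Moreover, $P_S(x+\zeta)=x$ whenever $\zeta\in N(S;x)$ and $\|\zeta\|<r$.*

(b) *If $\dim\mathcal H<\infty$ and every point of $\{d_S<r\}$ has a unique nearest point in the closed set $S$, then $S$ is $r$-prox-regular.*

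### 2.3. Sweeping processes

We use the following assumption on the perturbation. It is implied by the hypotheses of ([1], Thm. 5.1).

**(F)** The mapping $f(\cdot,x)$ is measurable for each $x$. There is $\gamma\in L^1(I)$ with $\|f(t,x)\|\le\gamma(t)(1+\|x\|)$ for $x\in C(t)$. For each $R>0$ there is $\gamma_R\in L^1(I)$ such that $f(t,\cdot)$ is $\gamma_R(t)$-Lipschitz on $R\mathbb B$.

In (1.2) we always take $\mu(\{T_0\})=0$. Let $\nu$ be a positive Radon measure with the same null sets as $\mu+\lambda$. A *solution* of (1.1) is a right continuous selection $u$ of $C$, of bounded variation, such that $u(T_0)=u_0$, the measure $\mathrm du$ has a density relative to $\nu$, and
$$
\frac{\mathrm du}{\mathrm d\nu}(t)+f(t,u(t))\frac{\mathrm d\lambda}{\mathrm d\nu}(t)\in-N(C(t);u(t))\qquad\nu\text{-a.e.} \tag{2.2}
$$
This notion does not depend on the choice of $\nu$ ([1], Sect. 4). The only existence theorem we need is the classical continuous one.

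**Proposition 2.2** ([7]; see also [1], Prop. 8.1)**.** *Let $C$ be $1$-Lipschitz with $\rho$-prox-regular values for some $\rho>0$, and assume* (F)*. Then there is exactly one absolutely continuous selection $u$ of $C$ with $u(T_0)=u_0$ and $-\dot u\in N(C(t);u)+f(t,u)$ a.e. It satisfies $\|\dot u+f(t,u)\|\le1+\|f(t,u)\|$ a.e.*

The cited statements require the growth bound on the union of all the sets $C(t)$. To obtain the present form, apply them to $f(t,P_{R\mathbb B}(x))$, which is bounded by an integrable function of $t$. As long as $\|u\|\le R$, we have $\|\dot u\|\le1+2\gamma(1+\|u\|)$. By Gronwall's lemma, the truncation is never active if $R$ is large. Uniqueness follows because any two solutions solve a common truncated problem.

## 3. Preparatory results

The facts in the first lemma are known (see, e.g., [6, 9, 15, 17]). We include their short proofs.

**Lemma 3.1.** *Let $S$ be $r$-prox-regular.*

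(a) *For $0<\alpha<r$, the set $S^\alpha$ is $(r-\alpha)$-prox-regular, and*
$$\langle n_S(x),y-x\rangle\le\frac{\|y-x\|^2}{2(r-\alpha)}\qquad\text{whenever }d_S(x)=\alpha,\ y\in S^\alpha.$$

(b) *For $x,y\in S$, one has $d_S\big(\frac{x+y}2\big)\le\frac1{4r}\|x-y\|^2$.*

(c) *The intersection of $S$ with one or several closed balls of radii less than $r$ is connected or empty.*

(d) *A Hausdorff limit of $r$-prox-regular sets is $r$-prox-regular.*

*Proof.* (a) The point $x+(r-\alpha)n_S(x)$ is at distance $r$ from $S$, hence at distance at least $r-\alpha$ from $y$. Squaring gives the inequality. By the multiplier rule, the proximal normals to $S^\alpha$ at $x$ are nonnegative multiples of $n_S(x)$. The points with $d_S<\alpha$ are interior to $S^\alpha$.

(b) Let $z=(x+y)/2$, $h=\|x-y\|/2$ and $d=d_S(z)\le h$. We may assume $d>0$ and $h<r$. Apply (2.1) at $P_S(z)$, with $\zeta=n_S(z)$, to $x$ and to $y$. Averaging gives $d\le(d^2+h^2)/(2r)\le h^2/r$.

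(c) It suffices to show that the path $P_S([x,y])$ lies in every ball $c+R\mathbb B$, $R<r$, which contains $x,y\in S$. Let $z\in[x,y]\setminus S$, so that $d_S(z)\le R$. Put $p=P_S(z)$ and $c'=p+rn_S(z)$. The function
$$\psi(w)=\|w-c\|^2-R^2-\|w-c'\|^2+r^2$$
is affine. It is nonpositive at $x$ and $y$, hence at $z$, and it is positive at $c'$. Since $z\in\,]p,c'[$, we get $\|p-c\|^2-R^2=\psi(p)<0$.

(d) Let $S_k\to S'$, and let $\zeta\in N(S';x)$ be a unit vector. Choose $t\in\,]0,r[$ such that $x$ is a nearest point of $x+2t\zeta$. Then $z=x+t\zeta$ satisfies
$$\|z-y\|^2\ge t^2+\tfrac12\|y-x\|^2\qquad\text{for all }y\in S'.$$
The points $x_k=P_{S_k}(z)$ satisfy $\|z-x_k\|\to t$ and $d_{S'}(x_k)\to0$. Hence $x_k\to x$ and $n_{S_k}(z)\to\zeta$. Passing to the limit in $d_{S_k}(x_k+rn_{S_k}(z))=r$ gives $d_{S'}(x+r\zeta)=r$. □

For two $r$-prox-regular sets $A,B$, we put
$$\sigma(x):=n_A(x)+n_B(x)\qquad\text{when }d_A(x),\,d_B(x)\in\,]0,r[.$$
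The next estimate restricts the points where the two normals can be opposite. It is in the spirit of the critical point estimates for distance functions in [4].

**Lemma 3.2.** *Let $A,B$ be $r$-prox-regular with $\operatorname{haus}(A,B)\le\delta<r$. If $\alpha=d_A(x)$ and $\beta=d_B(x)$ belong to $]0,r[$, then*
$$
\beta(r-\alpha)\|\sigma(x)\|^2\ge(\alpha+\beta-\delta)(2r-\delta-\alpha-\beta).
$$

*Proof.* The point $c=x+(r-\alpha)n_A(x)$ satisfies $d_A(c)=r$, so $d_B(c)\ge r-\delta$. Since $P_B(x)=x-\beta n_B(x)$,
$$
(r-\delta)^2\le\|(r-\alpha)n_A(x)+\beta n_B(x)\|^2=(r-\alpha-\beta)^2+\beta(r-\alpha)\|\sigma(x)\|^2. \qquad\square
$$

The last lemma follows the argument of ([1], Thm. 9.1). General intersection rules can be found in [2].

**Lemma 3.3.** *Let $A,B$ be $r$-prox-regular, $\alpha,\beta\in\,]0,r[$ and $\kappa\in\,]0,1]$. Assume that $G=A^\alpha\cap B^\beta$ is nonempty, and that $\|\sigma(x)\|\ge2\kappa$ whenever $d_A(x)=\alpha$ and $d_B(x)=\beta$. Then $G$ is $\kappa(r-\max\{\alpha,\beta\})$-prox-regular.*

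*Proof.* Let $\zeta\in N(G;x)$. Then $x$ minimizes $\|\cdot-x-t\zeta\|^2$ over $G$ for some $t>0$. The active constraints are $C^1$ near $x$, with unit gradients. If both are active, both decrease strictly in the direction $-\sigma(x)$, because
$$\langle n_A(x),\sigma(x)\rangle=\langle n_B(x),\sigma(x)\rangle=\tfrac12\|\sigma(x)\|^2. \tag{3.1}$$
The multiplier rule thus gives $\zeta=\lambda_An_A(x)+\lambda_Bn_B(x)$ with $\lambda_A,\lambda_B\ge0$, where the terms of inactive constraints are omitted.

We have $\|\zeta\|\ge\kappa(\lambda_A+\lambda_B)$. This follows from (3.1) if both constraints are active, and is clear otherwise. By Lemma 3.1(a), for every $y\in G$,
$$
\langle\zeta,y-x\rangle\le\frac{\lambda_A+\lambda_B}{2(r-\max\{\alpha,\beta\})}\|y-x\|^2,
$$
and the conclusion follows. □

## 4. Concept of filling

**Definition 4.1.** Let $A,B$ be $r$-prox-regular with $\operatorname{haus}(A,B)<r$, and let $0<\rho\le r$. A *$\rho$-filling of length $L$* of $(A,B)$ is a moving set $K:[0,L]\rightrightarrows\mathcal H$ such that:

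(a) every $K(s)$ is $\rho$-prox-regular;

(b) $K$ is $1$-Lipschitz, $K(0)=A$ and $K(L)=B$;

(c) for each $a\in A$, the solution of $-\dot x\in N(K(s);x)$, $x(0)=a$, satisfies $x(L)=P_B(a)$.

We shall use the sets (1.4), that is,
$$G_L(s):=A^s\cap B^{L-s},$$
allowing $L$ to exceed the distance between $A$ and $B$. The next proposition adapts the convex argument of [14]. It shows that the whole difficulty lies in condition (a).

**Proposition 4.2.** *Let $A,B$ be $r$-prox-regular and $\operatorname{haus}(A,B)\le L<r$. Then $G_L$ has nonempty closed values and satisfies* (b)*. If it satisfies* (a)*, it is a $\rho$-filling.*

*Proof.* Since $A\subset B^L$ and $B\subset A^L$, we have $G_L(0)=A$ and $G_L(L)=B$. Let $s<s'$ and $x\in G_L(s)$. Moving $x$ towards $P_B(x)$ by the distance $\min\{s'-s,d_B(x)\}$ produces a point of $G_L(s')$. Symmetrically, every point of $G_L(s')$ is within $s'-s$ of $G_L(s)$. This proves the first assertion.

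Let $a\in A$ and $d=d_B(a)\le L$. If $d=0$, the constant $a$ is a solution. Otherwise put
$$x(s)=P_B(a)+\min\{d,L-s\}\,n_B(a).$$
Then $d_B(x(s))\le L-s$ and $\|x(s)-a\|\le s$, so $x(s)\in G_L(s)$. The point rests until time $L-d$. Afterwards, $x(s)$ is a nearest point of $a$ in $B^{L-s}$, hence in $G_L(s)$. Therefore $-\dot x(s)=n_B(a)\in N(G_L(s);x(s))$. Under (a) this is the only solution, and it ends at $P_B(a)$. □

## 5. Existence result

**Theorem 5.1.** *Let $A,B$ be $r$-prox-regular subsets of $\mathcal H$ with $\operatorname{haus}(A,B)\le\delta<L<r$. Then $G_L$ is a $\rho$-filling of $(A,B)$ with*
$$
\rho=(r-L)\sqrt{\Big(1-\frac\delta L\Big)\Big(1-\frac\delta r\Big)}.
$$

*Proof.* Let $\alpha,\beta>0$ with $\alpha+\beta=L$, and let $x$ satisfy $d_A(x)=\alpha$ and $d_B(x)=\beta$. To estimate $\sigma(x)$, we may exchange $A$ and $B$ and assume $\beta\le L/2$. Then
$$\beta(r-\alpha)=\beta(r-L+\beta)\le\tfrac14L(2r-L).$$
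Lemma 3.2 yields
$$
\frac{\|\sigma(x)\|^2}4\ge\frac{(L-\delta)(2r-L-\delta)}{L(2r-L)}\ge\Big(1-\frac\delta L\Big)\Big(1-\frac\delta r\Big).
$$
We conclude by Lemma 3.3 and Proposition 4.2. □

**Remark 5.2.** The restriction $\delta<r$ is optimal. For a unit vector $e$, the sets $A=\{-re,re\}$ and $B=\{0\}$ are $r$-prox-regular and at distance $r$. No continuous path of $\rho$-prox-regular sets joins them, whatever $\rho>0$.

Indeed, let $S,S'$ be $\rho$-prox-regular with $\operatorname{haus}(S,S')<\rho$, and let $S$ be connected. Every $x\in S'$ is joined to the connected set $P_{S'}(S)$ by the path $P_{S'}([x,P_S(x)])$, so $S'$ is connected. Along a continuous path, connectedness would thus pass from $B$ to $A$.

## 6. Fillings of minimal length in the plane

The constant of Theorem 5.1 tends to zero as $L\downarrow\delta$. At $L=\delta$, the two enlargements may indeed touch with opposite normals. In the plane, a topological argument replaces Lemma 3.3. We use Janiszewski's theorem ([11], §61): *if two compact connected subsets of the plane have a disconnected intersection, then the complement of their union has a bounded component.*

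**Theorem 6.1.** *Assume $\dim\mathcal H\le2$ and $0<\delta<r$. Let $A,B$ be $r$-prox-regular with $\operatorname{haus}(A,B)\le\delta$. Then $G_\delta$ is an $(r-\delta)$-filling of $(A,B)$, of length $\delta$.*

*Proof.* Suppose first that $\dim\mathcal H=2$. Fix $\alpha,\beta>0$ with $\alpha+\beta=\delta$, and put $G=A^\alpha\cap B^\beta$. In view of Propositions 2.1(b) and 4.2, assume for a contradiction that some $z$ with $R:=d_G(z)<r-\delta$ has two distinct nearest points $x,y$ in $G$.

**Step 1.** *The union $A^\alpha\cup B^\beta$ has a small hole.*

Choose $R'\in\,]R,r-\delta[$. Let $\Lambda$ be the intersection of the two closed discs of radius $R'$ whose boundaries pass through $x$ and $y$. Since $R'>R$, the set $\Lambda\setminus\{x,y\}$ lies in the open disc of centre $z$ and radius $R$, which does not meet $G$.

By Lemma 3.1(a) and (c), the compact sets $E=A^\alpha\cap\Lambda$ and $F=B^\beta\cap\Lambda$ are connected. Their intersection is $\{x,y\}$. Hence the complement of $E\cup F$ has a bounded component $U$. The complement of $\Lambda$ is connected, unbounded and disjoint from $E\cup F$, so $U\subset\Lambda$. Consequently,
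$$\varphi:=\min\{d_A-\alpha,\ d_B-\beta\}$$
is positive on $U$ and vanishes on its boundary.

**Step 2.** *Such a hole contradicts Lemma 3.2.*

Let $w\in U$ maximize $\varphi$ over $U$, and put $t=\varphi(w)>0$. As $\varphi$ is $1$-Lipschitz, the open disc of centre $w$ and radius $t$ lies in $U\subset z+R\mathbb B$. Thus $t\le R<r-\delta$.

By symmetry we may assume $d_A(w)=\alpha+t$, a number in $]0,r[$. If $d_B(w)>\beta+t$, then $w$ is a local maximum of $d_A$, which is impossible since $\|n_A(w)\|=1$. So $d_B(w)=\beta+t\in\,]0,r[$. If $\sigma(w)\ne0$, then $\varphi$ increases in the direction $\sigma(w)$ by (3.1). Hence $\sigma(w)=0$, and Lemma 3.2 gives
$$0\ge 2t\,(2r-2\delta-2t)>0,$$
a contradiction.

If $\mathcal H$ is a line, embed it in a plane, where $A$ and $B$ remain $r$-prox-regular. The planar set $G$ is symmetric about the line. So whenever a point of the line has a unique nearest point in $G$, that nearest point lies on the line. The result follows from the planar case. □

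**Remark 6.2.** The loss of $\delta$ in the constant is optimal up to a factor two. Let $A=\{r-\delta\}\times[-\eta,\eta]$ with $\eta$ small, and let $B$ be its radial projection on the circle of radius $r$ centred at the origin. These sets are $r$-prox-regular (see Lem. 7.1) and at distance $\delta$. At the midpoint of $A$, the mapping $P_B$ stretches lengths by the factor $r/(r-\delta)$.

Two trajectories of a $\rho$-filling have speed at most $1$, so (2.1) gives $\frac{\mathrm d}{\mathrm ds}\|x_1-x_2\|^2\le\frac2\rho\|x_1-x_2\|^2$. Every $\rho$-filling of length $\delta$ therefore satisfies $e^{\delta/\rho}\ge r/(r-\delta)$. This forces $\rho<r-\delta/2$.

## 7. An obstruction in dimension three

The sets $G_\delta(s)$ form only one of the possible Hausdorff geodesics. To exclude all of them, we construct two sets whose midpoint is unique and has a corner. One may picture a cable with two strands. In its first half, one strand is straight and the other winds around it. In its second half, the strands exchange roles.

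We begin with a classical property of short arcs.

**Lemma 7.1.** *Let $\xi:[0,l]\to\mathcal H$ be a unit speed curve with $\frac1r$-Lipschitz derivative, and let $l\le\pi r$. Then its image is $r$-prox-regular.*

*Proof.* We may take $r=1$. Let $\zeta$ be a unit proximal normal at $\xi(t_0)$, and put $c=\xi(t_0)+\zeta$. We must show that $\|\xi(t_1)-c\|\ge1$ for $t_1\neq t_0$. Reversing the curve if needed, assume $t_1>t_0$, so that $\langle\zeta,\dot\xi(t_0)\rangle\le0$.

The function $h(t)=\|\xi(t_0+t)-c\|^2-1$ satisfies $h(0)=0$, $\dot h(0)\ge0$ and, almost everywhere,
$$\ddot h(t)\ge2-2\|\xi(t_0+t)-c\|\ge-h(t).$$
For $0\le t\le t_1-t_0\le\pi$, it follows that
$$h(t)=\dot h(0)\sin t+\int_0^t\sin(t-s)\,(\ddot h+h)(s)\,\mathrm ds\ge0.\qquad\square$$

**Theorem 7.2.** *Assume $\dim\mathcal H\ge3$ and $0<\delta<r$, and put*
$$c=2^{-14}\Big(\frac\delta r\Big)^3\Big(1-\frac\delta r\Big)^{3/2}.$$
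*There are compact $r$-prox-regular arcs $A,B$ of class $C^{1,1}$, with $\operatorname{haus}(A,B)=\delta$, which have the following property. If $0<\rho\le r$ and a $\rho$-prox-regular set $M$ satisfies $\operatorname{haus}(A,M)\le L/2$ and $\operatorname{haus}(M,B)\le L/2$, then*
$$
L^2\ge\delta^2+c^2\rho^2. \tag{7.1}
$$
*In particular, (7.1) holds for every continuous path of $\rho$-prox-regular sets from $A$ to $B$ with variation at most $L$, and for every $\rho$-filling of length $L$.*

*Proof.* **Step 1.** *Construction of the arcs.*

Let $e_1,e_2,e_3$ be orthonormal. In their span, let $J$ be the half-turn about the axis $\mathbb Re_3$. Define $\theta\in\,]0,\pi/2[$ by $\sin^2\theta=\delta/r$, and put
$$
\phi=\frac\theta2,\qquad\omega=\frac{\sin\theta}\delta,\qquad p=\cos\phi\,e_2-\sin\phi\,e_3,\qquad q=\sin\phi\,e_2+\cos\phi\,e_3 .
$$
For $0\le t\le r$, set
$$
a(t)=-\frac\delta2e_1+t\cos\theta\,p,\qquad b(t)=a(t)+\delta\big(\cos(\omega t)\,e_1+\sin(\omega t)\,q\big),
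$$
and then $a(-t)=Jb(t)$, $b(-t)=Ja(t)$. These definitions agree at $t=0$. Let $A=a([-r,r])$ and $B=b([-r,r])$, so that $A=J(B)$.

On $[0,r]$, the curve $b$ is a unit speed helix of curvature $\delta\omega^2=1/r$, and
$$\dot b(0^+)=\cos\theta\,p+\sin\theta\,q=\cos\phi\,e_2+\sin\phi\,e_3=-Jp.$$
On $[-r,0]$, it has the constant velocity $-\cos\theta\,Jp$. Thus the unit tangent of $B$ is continuous, and it is $\frac1r$-Lipschitz in arc length. The length of $B$ is $r(1+\cos\theta)<\pi r$. By Lemma 7.1, $B$ is $r$-prox-regular, and so is $A$.

For all $t$, the vector $b(t)-a(t)$ has norm $\delta$ and is orthogonal to the tangents of both arcs. The computation in Lemma 7.1 applies to any unit vector orthogonal to the tangent, and shows that it is a proximal normal. Hence $P_B(a(t))=b(t)$ and $P_A(b(t))=a(t)$, and $\operatorname{haus}(A,B)=\delta$. Further, (2.1) gives, for every $y\in B$,
$$
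\|a(t)-y\|^2\ge\delta^2+\Big(1-\frac\delta r\Big)\|y-b(t)\|^2=\delta^2+\cos^2\theta\,\|y-b(t)\|^2. \tag{7.2}
$$

**Step 2.** *The set $M$ is close to the middle curve.*

Put $m=(a+b)/2$ and $\Gamma=m([-r,r])$. By the triangle inequality, $L\ge\delta$. Fix $L'>L$ and set
$$\eta=\frac{\sqrt{L'^2-\delta^2}}{\cos\theta}.$$
Suppose that $x\in M$ and $\|x-a(t)\|\le L'/2$. Choose $y\in B$ with $\|x-y\|\le L'/2$. Then $\delta\le\|a(t)-y\|\le L'$. The parallelogram identity and (7.2) give, respectively,
$$
\Big\|x-\frac{a(t)+y}2\Big\|^2\le\frac{L'^2-\delta^2}4\le\frac{\eta^2}4,\qquad\|y-b(t)\|\le\eta.
$$
Hence $\|x-m(t)\|\le\eta$. Since $\operatorname{haus}(A,M)<L'/2$, every $x\in M$ admits such a $t$, and every $t$ admits such an $x$. In particular,
$$\operatorname{haus}(M,\Gamma)\le\eta. \tag{7.3}$$

**Step 3.** *The middle curve has a corner.*

We have $m(0)=0$ and $m(-t)=Jm(t)$. For $t>0$,
$$
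\|\dot m(t)\|\le1,\qquad\|\ddot m(t)\|=\frac1{2r},\qquad\langle m(t),p\rangle=t\cos\theta.
$$
Moreover,
$$\langle\dot m(0^+),e_3\rangle=-\cos\theta\sin\phi+\tfrac12\sin\theta\cos\phi=\sin^3\phi.$$
Put $h(t)=\langle m(t),e_3\rangle$ and $t_*=2r\sin^3\phi<r$. By symmetry and Taylor's formula,
$$
\frac{m(t)+m(-t)}2=h(t)e_3,\qquad h(t)\ge t\sin^3\phi-\frac{t^2}{4r}\ge\frac t2\sin^3\phi\qquad(0\le t\le t_*).
$$

For any real $h\ge0$ and any $s\in[0,r]$, the inequality $\langle e_3,p\rangle\le0$ gives
$$
\|m(\pm s)-he_3\|=\|m(s)-he_3\|\ge\max\{s\cos\theta,\ h-s\}\ge\frac h2\cos\theta.
$$
With $k:=\frac14\sin^3\phi\cos\theta<\frac1{10}$, we obtain
$$
d_\Gamma(h(t)e_3)\ge kt\qquad\text{for }0\le t\le t_*. \tag{7.4}
$$

**Step 4.** *Conclusion.*

Let $0\le t\le t_*$. By Step 2, there are $x_\pm\in M$ within $\eta$ of $m(\pm t)$. Their midpoint is within $\eta$ of $h(t)e_3$, and $\|x_+-x_-\|\le2(t+\eta)$. Combining Lemma 3.1(b), (7.3) and (7.4), we get
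$$
kt\le2\eta+\frac{(t+\eta)^2}\rho.
$$
If $3\eta/k\le t_*$, the choice $t=3\eta/k$ gives $\rho\le(3+k)^2\eta/k^2\le10\eta/k^2$. Otherwise $3\eta/k>t_*\ge8rk$, and again $\rho\le r\le10\eta/k^2$.

Since $\sin^2\phi\ge\frac14\sin^2\theta$, we have $k^2\ge2^{-10}(\delta/r)^3\cos^2\theta$. Therefore
$$\sqrt{L'^2-\delta^2}=\eta\cos\theta\ge\frac{k^2\cos\theta}{10}\,\rho\ge c\rho.$$
Letting $L'\downarrow L$ proves (7.1).

Finally, a continuous path of variation at most $L$ contains a set equidistant from its two ends. This set is within $L/2$ of each of them, so (7.1) applies. □

## 8. Reduction to a Lipschitz sweeping process

Let $C$ have $r$-prox-regular values and satisfy (1.2). Denote by $D$ the set of atoms of $\mu$, and put $j=\max_{t\in I}\mu(\{t\})$. For $\varepsilon\ge0$, define
$$
\nu=\lambda+\mu+\varepsilon\mathbf 1_D\,\mu,\qquad\ell(t)=\nu(]T_0,t]),\qquad T^*=\ell(T),\qquad\tau(s)=\min\{t\in I:\ell(t)\ge s\}.
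$$
The function $\tau:[0,T^*]\to I$ is nondecreasing and $1$-Lipschitz, and $\tau(\ell(t))=t$. For $t\in D$, it equals $t$ on the interval $J_t=[\ell(t^-),\ell(t)]$, of length $(1+\varepsilon)\mu(\{t\})$. Thus the physical time $\tau$ stops while a jump is carried out. This is the reparametrization method of [14, 15], with a clock added for the force, as in the graph completions of impulsive control [3].

**Theorem 8.1.** *Assume $j<r$, and let $\varepsilon,\rho$ be given by one of the following cases:*

(i) *$\varepsilon>0$, $(1+\varepsilon)j<r$, and $\rho=\big(r-(1+\varepsilon)j\big)\sqrt{\frac\varepsilon{1+\varepsilon}\big(1-\frac jr\big)}$;*

(ii) *$\dim\mathcal H\le2$, $\varepsilon=0$, and $\rho=r-j$.*

*Then there is a $1$-Lipschitz moving set $K$ on $[0,T^*]$, with $\rho$-prox-regular values, such that*
$$C=K\circ\ell,\qquad\operatorname{var}K\le\mu(I)+\varepsilon\mu(D),$$
*and such that the following holds. For every $f$ satisfying* (F) *and every $u_0\in C(T_0)$, the problem*
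$$
-\dot w(s)\in N(K(s);w(s))+\dot\tau(s)f(\tau(s),w(s)),\qquad w(0)=u_0, \tag{8.1}
$$
*has a unique absolutely continuous solution $w$. The mapping $u=w\circ\ell$ is the unique solution of (1.1) whose jumps are all smaller than $r$, and it satisfies (1.3).*

*Proof.* **Step 1.** *Construction of $K$.*

By (1.2), completeness and Lemma 3.1(d), the left limits $C(t^-)$ exist and are $r$-prox-regular. They satisfy $\operatorname{haus}(C(t^-),C(t))\le\mu(\{t\})$. For $t\in D$, define $K$ on $J_t$ as a $\rho$-filling of $(C(t^-),C(t))$, given by Theorem 5.1 or Theorem 6.1 with $\delta=\mu(\{t\})$. On the remaining set
$$E=[0,T^*]\setminus\bigcup_{t\in D}J_t,$$
put $K=C\circ\tau$. Then $K\circ\ell=C$.

Let $s<s'$, $t=\tau(s)$ and $t'=\tau(s')$. If $t<t'$, passing through $C(t)$ and $C(t'^-)$ gives
$$
\operatorname{haus}(K(s),K(s'))\le(\ell(t)-s)+\mu(]t,t'[)+(s'-\ell(t'^-))\le(s'-s)-(t'-t).
$$
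The final bound also holds if $t=t'$. So $K$ is $1$-Lipschitz, and
$$\operatorname{var}K\le T^*-(T-T_0)=\mu(I)+\varepsilon\mu(D).$$

**Step 2.** *From (8.1) to (1.1).*

Put $\dot\tau=0$ outside $E$ and wherever $\tau$ is not differentiable. By the change of variables formula, $\dot\tau\cdot(g\circ\tau)$ is integrable whenever $g$ is integrable on $I$. Hence the perturbation in (8.1) satisfies (F) relative to $K$. Proposition 2.2 gives the unique solution $w$.

The image of the Lebesgue measure under $\tau$ is $\nu$, and $\tau$ maps $E$ bijectively onto $I\setminus D$, with inverse $\ell$. Let $y$ be absolutely continuous on $[0,T^*]$. Splitting $\int_0^{\ell(t)}\dot y$ over $E$ and the intervals $J_{t'}$, we see that $\mathrm d(y\circ\ell)$ has the $\nu$-density
$$
\dot y(\ell(t))\ \text{ for }t\notin D,\qquad\frac{y(\ell(t))-y(\ell(t^-))}{\nu(\{t\})}\ \text{ for }t\in D. \tag{8.2}
$$
With $y=\tau$, this shows that $\frac{\mathrm d\lambda}{\mathrm d\nu}$ equals $\dot\tau\circ\ell$ outside $D$ and $0$ on $D$. With $y=w$, it shows that (8.1) on $E$ is equivalent to (2.2) on $I\setminus D$ for $u=w\circ\ell$.

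On $J_t$, problem (8.1) is unperturbed. So $u(t)=P_{C(t)}(u(t^-))$ by Definition 4.1(c). This gives (2.2) at $t\in D$, together with $\|u(t)-u(t^-)\|\le\mu(\{t\})<r$. Outside $D$, the mapping $u$ is continuous.

**Step 3.** *Uniqueness.*

Let $v$ be a solution of (1.1) with jumps smaller than $r$. For $t\in D$, we have $v(t^-)\in C(t^-)$, and (2.2) reads $v(t^-)-v(t)\in N(C(t);v(t))$. By Proposition 2.1(a), $v(t)=P_{C(t)}(v(t^-))$.

Define $y=v\circ\tau$ on $E$. On $J_t$, let $y$ be the trajectory of the filling which starts from $v(t^-)$. It has speed at most $1$ and ends at $v(t)$. Consider the integrable function equal to $\frac{\mathrm dv}{\mathrm d\nu}\circ\tau$ on $E$, and to the velocity of this trajectory on each $J_t$. Its integral over $[0,\ell(t)]$ is $v(t)-u_0$ for every $t\in I$, so $y-u_0$ is its primitive.

Thus $y$ is absolutely continuous and $v=y\circ\ell$. By (8.2), $y$ solves (8.1). Hence $y=w$ and $v=u$. □

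In particular, the existence and uniqueness statement of ([1], Thm. 6.1) holds with $r$ in place of $r/2$, and it follows from the continuous theory. For $f=0$, well-posedness with the threshold $r$ is due to Recupero [15].

We can now measure the gap between discontinuous and continuous motions. For $0<\rho\le r$, define the *relaxed variation*
$$
V_\rho(C):=\inf\ \liminf_{n\to\infty}\operatorname{var}C_n.
$$
The infimum runs over all sequences of continuous moving sets $C_n$ on $I$, with $\rho$-prox-regular values, such that $\operatorname{haus}(C_n(t),C(t))\to0$ for every $t\in I$. By lower semicontinuity of the variation, $V_\rho(C)\ge\operatorname{var}C$.

**Theorem 8.2.** *For moving sets $C$ with $r$-prox-regular values satisfying (1.2), the following hold.*

(a) *If $\dim\mathcal H\le2$ and $0<\rho\le r-j$, then $V_\rho(C)=\operatorname{var}C$.*

(b) *In any dimension, if $j\le r/2$ and $0<\rho\le r/10$, then*
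$$V_\rho(C)\le\Big(1+49\frac{\rho^2}{r^2}\Big)\operatorname{var}C.$$

(c) *There is an absolute constant $c_0>0$ such that, if $\dim\mathcal H\ge3$, some compact-valued $C$ with a single jump, of size $r/3$, satisfies*
$$V_\rho(C)\ge\Big(1+c_0\frac{\rho^2}{r^2}\Big)\operatorname{var}C\qquad\text{for all }\rho\in\,]0,r].$$

*The bounds in* (a) *and* (b) *are achieved by Lipschitz moving sets $C_n$ whose unperturbed solutions converge pointwise, for every $u_0$, to the solution of Theorem 8.1 with $f=0$.*

*Proof.* We may replace $\mu$ by the Stieltjes measure of $t\mapsto\operatorname{var}(C|_{[T_0,t]})$. This measure is at most $\mu$, satisfies (1.2), and has total mass $\operatorname{var}C$. A solution relative to it is also a solution relative to $\mu$, because normal cones are stable under multiplication by nonnegative reals.

For (a), take $K$ from Theorem 8.1(ii). For (b), use Theorem 8.1(i) with $\varepsilon=49\rho^2/r^2\le1/2$. The resulting constant of prox-regularity is at least $\frac r4\sqrt{\varepsilon/3}\ge\rho$.

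Choose nested subdivisions of $I$ whose mesh tends to zero and whose union contains $D$. Let $\ell_n$ be the corresponding piecewise affine interpolants of $\ell$. Then $\ell_n\to\ell$ pointwise. The moving sets $C_n=K\circ\ell_n$ are Lipschitz, converge pointwise to $C$, and have the same variation as $K$. When $f=0$, their solutions are $w\circ\ell_n$, and these converge pointwise to $w\circ\ell$.

For (c), take $A,B$ and $c$ from Theorem 7.2 with $\delta=r/3$. Let $C=A$ before the midpoint of $I$, and $C=B$ from then on. Let $(C_n)$ be admissible, with finite variations. Some value of $C_n$ is within $\frac12\operatorname{var}C_n$ of both $C_n(T_0)$ and $C_n(T)$, and these two sets converge to $A$ and $B$. By Theorem 7.2,
$$
\liminf_{n\to\infty}\operatorname{var}C_n\ge\sqrt{\delta^2+c^2\rho^2}\ge\Big(1+3c^2\frac{\rho^2}{r^2}\Big)\delta,
$$
where we used $\sqrt{1+x}\ge1+x/3$ for $0\le x\le3$. So $c_0=3c^2$ is suitable. □

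## 9. Application to inequality constraints

The arcs of Section 7 have empty interior. We now show that a uniform amount of interior removes the gap in every dimension.

### 9.1. Interior cone condition

Let $\kappa\in\,]0,1]$ and $h>0$. We say that $B$ satisfies the *$(\kappa,h)$-cone condition* if, for each $b\in\operatorname{bdry}B$, there is a unit vector $v$ such that
$$b+t(v+\kappa\mathbb B)\subset B\qquad\text{for }0\le t\le h.$$

**Theorem 9.1.** *Let $0<\delta<r$, and let $A,B$ be $r$-prox-regular with $\operatorname{haus}(A,B)\le\delta$. Assume that $B$ satisfies the $(\kappa,h)$-cone condition. Then $G_\delta$ is a $\rho$-filling of length $\delta$, with*
$$
\rho=\frac{\kappa t\,(r-\delta)}{2(\delta+t)},\qquad t=\min\{h,\kappa(r-\delta)\}.
$$

*Proof.* Let $\alpha,\beta>0$ with $\alpha+\beta=\delta$, and let $d_A(x)=\alpha$, $d_B(x)=\beta$. We omit the argument $x$ in $n_A$, $n_B$ and $\sigma$. Let $v$ be the cone direction at $b=P_B(x)$. Since $n_B\in N(B;b)$ and $b+s(v+\kappa n_B)\in B$ for small $s>0$, we have $\langle n_B,v\rangle\le-\kappa$. Hence
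$$\langle n_A,v\rangle\ge\kappa-\|\sigma\|.$$

The point $c=x+(r-\alpha)n_A$ satisfies $d_B(c)\ge r-\delta$ and $c-b=(r-\delta)n_A+\beta\sigma$. As $B$ contains the ball $b+tv+\kappa t\mathbb B$,
$$
\begin{aligned}
r-\delta+\kappa t&\le\|(r-\delta)n_A-tv\|+\delta\|\sigma\|\\
&\le r-\delta-t\langle n_A,v\rangle+\frac{t^2}{2(r-\delta)}+\delta\|\sigma\|\\
&\le r-\delta-\frac{\kappa t}2+(\delta+t)\|\sigma\|.
\end{aligned}
$$
Thus $\|\sigma\|\ge\kappa t/(\delta+t)$. We conclude by Lemma 3.3 and Proposition 4.2. □

### 9.2. Constraints of differential complementarity systems

In ([1], Sect. 9.2), a nonlinear differential complementarity system is written as problem (1.1) for
$$C(t)=\{x: g_1(t,x)\le0,\dots,g_m(t,x)\le0\}.$$
The smoothness and qualification conditions below are those used there, with a bound on the gradients added. No rank condition is needed.

**Corollary 9.2.** *Assume that these sets are $r$-prox-regular and satisfy (1.2) with $j<r$. Assume also that there are $d,Q,\eta>0$ such that, for all $t\in I$ and $b\in\operatorname{bdry}C(t)$:*

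(i) *each $\nabla g_k(t,\cdot)$ exists and is $Q$-Lipschitz on $b+d\mathbb B$, and $\|\nabla g_k(t,b)\|\le Q$;*

(ii) *some unit vector $v$ satisfies $\langle\nabla g_k(t,b),v\rangle\le-\eta$ for all $k$.*

*Then the conclusion of Theorem 8.1 holds with $\varepsilon=0$ and some $\rho>0$ depending only on $r,j,d,Q,\eta$. For this $\rho$, one has $V_\rho(C)=\operatorname{var}C$.*

*Proof.* We may assume $\eta\le Q$. Put $\kappa=\eta/(2Q)$ and $h=\min\{d/2,\eta/(4Q)\}$. For $y\in\mathbb B$ and $0\le s\le h$, Taylor's formula gives
$$g_k\big(t,b+s(v+\kappa y)\big)\le-s\eta+s\kappa Q+2Qs^2\le0.$$
So every $C(t)$ satisfies the $(\kappa,h)$-cone condition. The constant of Theorem 9.1 is nonincreasing in $\delta$, hence its value at $\delta=j$ serves for all the jumps. The proofs of Theorems 8.1 and 8.2(a) now apply with these fillings. □

## 10. Concluding remarks

Every jump smaller than $r$ of an $r$-prox-regular sweeping process is the trace of a continuous, uniformly prox-regular motion. The Hausdorff distance accounts for the whole length of this motion in the plane and under an interior cone condition, as it does for convex sets. From dimension three on it may fail to do so, even for arbitrarily small jumps.

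The order $\rho^2$ of the extra length is sharp, but we have not determined its dependence on the size $\delta$ of the jump. For $\delta\le r/2$ and $\rho\le r/10$, Theorems 5.1 and 7.2 place the worst extra length between constant multiples of $\delta^5\rho^2/r^6$ and $\delta\rho^2/r^2$. These bounds match when $\delta$ is comparable to $r$. Closing the interval as $\delta/r\to0$ remains open.
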